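# CHERNOFF'S DENSITY FORMULA FOR TWO CLASSES OF TILTED LÉVY PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The midpoint of the most heavily populated interval of a given length is an easy estimate of the mode to compute, but its distribution is hard to obtain. Chernoff [3] approximated the count in the moving interval by a Gaussian process. This led him to the point at which $Z(z)-z^2$ is largest, where $Z$ is a two-sided Wiener process. His main theorem gives the density of that point as

$$\tfrac12\,u_x(z^2,z)\,u_x(z^2,-z), \tag{1.1}$$

where $u(x,t)$ is the probability that a Wiener process leaving $x$ at time $t$ crosses the parabola. Daniels and Skyrme [6] and Groeneboom [7] evaluated the density. In Groeneboom's form it is

$$\tfrac12\,g(z)g(-z),\qquad \int e^{sz}g(z)\,dz=\frac{2^{1/3}}{\operatorname{Ai}(2^{-1/3}s)}. \tag{1.2}$$

Later work has supplied another proof [8] and shown that the density is log-concave [1], indeed strongly so [16]. Ouaki [12] treats other convex drifts by means of expectations over Brownian excursions, and extends structural results to certain Lévy processes. For a homogeneous Lévy process on a bounded interval, the time of the maximum is also known to have a density of product form (see [2], [10]). We know of no counterpart of (1.2), however, for a process which has jumps as well as a curved mean.

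Subtracting a parabola from a Wiener process is the same as tilting its increments exponentially, with a parameter proportional to time. The second operation can be applied to other Lévy processes, and we show that it preserves solvability. Suppose, for instance, that a Lévy process has no positive jumps, is not monotone, and has a Laplace exponent $\psi=\Psi'$ which is finite everywhere. Then the location of the maximum of the tilted process has density $g_1(z)g_2(z)$, where for $s>0$

$$\int e^{-sz}g_1(z)\,dz=\frac1{A(s)},\qquad \int e^{sz}g_2(z)\,dz=\frac{A(s)B'(s)-A'(s)B(s)}{A(s)}. \tag{1.3}$$

Here $A$ and $B$ are two contour integrals of $e^{\Psi(v)-sv}$. The choice $\psi(v)=2v^2$ gives both (1.1) and (1.2), with Chernoff's constant $\frac12$ appearing as the Wronskian.

The full result is Theorem 1 of section 4. It requires no moment condition if time is restricted to a half-line. It also covers integer-valued processes with bounded upward jumps, for which the transforms are ratios of determinants. The simplest of these gives a Bessel analogue of (1.2). This is the limiting law of the mode estimator for very wide intervals when the tails are of Gumbel type with a common scale. For a double exponential sample of Poisson size and a fixed interval length, it is the law of the estimator up to an exponentially small error (Theorem 2).

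Several ingredients are borrowed. Splitting the path at its maximum is Chernoff's idea. Changing the measure and then applying the Feynman–Kac formula is the method of Groeneboom [7] and Salminen [14], and the stable case of our identity (4.2) is due to Profeta [13]. Linearly tilted processes have occurred in the study of critical random graphs (see [4], [9]). What is added here is the evaluation of both factors of the density in the presence of jumps.

## 2. The tilted process and some contour integrals

Let $\xi$ be a Lévy process whose paths are not monotone, with $\xi_0=0$ and $Ee^{v\xi_t}=e^{t\psi(v)}$. We consider two cases.

*Case C.* There are no positive jumps, so that

$$\psi(v)=\mu v+\tfrac12\sigma^2v^2+\int_0^\infty(e^{-vy}-1+vy1_{\{y\le1\}})\,\nu(dy).$$

In this case we put $k=1$ and let $\lambda$ be Lebesgue measure on $(0,\infty)$.

*Case L.* The process is integer-valued and its largest upward jump is $k\ge1$, so that

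$$\psi(v)=\sum_{j\le k}p_j(e^{jv}-1),\qquad p_j\ge0,\quad p_k>0,\quad \sum p_j<\infty .$$

In this case $\lambda$ is counting measure on $\{1,2,\dots\}$.

In both cases $\psi$ is convex, is finite for $v\ge0$, and tends to infinity with $v$. Fix $b\le\infty$ such that $\psi$ is finite on $(-b,\infty)$. The choice $b=0$ is always possible. If $b=\infty$, then also $\psi(v)\to\infty$ as $v\to-\infty$. Let $\Psi$ be a primitive of $\psi$ in $\operatorname{Re}v>-b$ which is real on the real axis.

The *tilted process* $W(z)$, $-\infty<z<b$, is right-continuous with left limits and has independent increments, with

$$Ee^{v[W(t)-W(r)]}=\exp\int_r^t\psi_z(v)\,dz,\qquad \psi_z(v)=\psi(v-z)-\psi(-z),\quad v\ge0. \tag{2.1}$$

Only its increments will matter. Like every stochastically continuous process with independent increments, it is strong Markov and quasi-left-continuous. For $\psi(v)=2v^2$ we may take $W(z)=2[Z(z)-z^2]$.

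A larger tilt makes the increments smaller. Let $z<z'$. In case C,

$$\psi_{z'}(v)-\psi_z(v)=-\sigma^2(z'-z)v+\int_0^\infty(e^{-vy}-1)(e^{z'y}-e^{zy})\,\nu(dy)$$

is the exponent of a nonincreasing Lévy process. In case L the jump rates $p_je^{-jz}$ decrease in $z$ for $j>0$ and increase for $j<0$. Hence two processes whose tilts are ordered at every instant can be coupled so that all their increments are ordered in the opposite way. We call this the *comparison principle*.

A constant tilt $z_0$ gives a Lévy process with mean $\psi'(-z_0)$. Comparison with such processes shows that $W(z)\to-\infty$ as $z\to-\infty$ and that $\sup W<\infty$. When $b=\infty$ it also shows that $W(z)\to-\infty$ as $z\to\infty$. Put

$$\overline W(z)=\sup_{t\le z}W(t),\qquad \hat z=\inf\{z<b:\overline W(z)=\sup W\}, \tag{2.2}$$

with $\hat z=b$ if the set is empty. Thus $\hat z$ is the first location of the maximum, and it is finite when $b=\infty$.

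We now define the functions which replace the Airy functions. Choose $c>\max(0,-b)$ with $\psi'(c)>0$.

In case C let $\Gamma_0$ be the line $\operatorname{Re}v=c$, directed upward. In case L, for $0\le l<k$, let $\Gamma_l$ come from $+\infty$ along $\operatorname{Im}v=(2l-1)\pi/k$, rise along $\operatorname{Re}v=c$, and return to $+\infty$ along $\operatorname{Im}v=(2l+1)\pi/k$. In both cases let $\Gamma_*$ follow the real axis from $-b$ to $c$ and then the upper half of $\Gamma_0$. For real $y$ set

$$A_l(y)=\frac1{2\pi i}\int_{\Gamma_l}e^{\Psi(v)-yv}\,dv,\qquad B(y)=\operatorname{Re}\int_{\Gamma_*}e^{\Psi(v)-yv}\,dv, \tag{2.3}$$

and write $A=A_0$.

These integrals converge rapidly. In case C, for $\eta\ge0$,

$$\operatorname{Im}\psi(c+i\eta)-\eta\psi'(c)=\int_0^\infty e^{-cy}(\eta y-\sin\eta y)\,\nu(dy)\ge0,$$

and integration gives

$$|e^{\Psi(c\pm i\eta)}|\le e^{\Psi(c)-\psi'(c)\eta^2/2}. \tag{2.4}$$

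In case L, $\operatorname{Re}\Psi(v)\sim-(p_k/k)e^{k\operatorname{Re}v}$ along the horizontal rays. The part of $\Gamma_*$ on the real axis causes no difficulty: $\Psi$ is bounded above there if $b<\infty$, and $\Psi(v)/|v|\to-\infty$ as $v\to-\infty$ if $b=\infty$. Thus the functions (2.3) are smooth. By Cauchy's theorem they do not depend on $c$.

Call $b$ *regular* if it is finite and $\psi$ is finite in a neighborhood of $-b$. Let $\mathcal L$ be the generator of $-\xi$.

LEMMA 1. *The functions $A_l$ and their first two derivatives are bounded on $[-k,\infty)$, and $\mathcal LA_l(y)=yA_l(y)$. If $b$ is regular and $\beta=\max(b,0)$, then $B,B',B''$ are $O(e^{\beta y})$ on $[-k,\infty)$, and*

$$\mathcal LB(y)=yB(y)-e^{\Psi(-b)+by}. \tag{2.5}$$

PROOF. The bounds follow from (2.3). As a function of $y$, $e^{-yv}$ satisfies $\mathcal Le^{-yv}=\psi(v)e^{-yv}$. We may apply $\mathcal L$ under the integral sign, since the absolute values of its terms contribute a factor $O(1+|v|^2)$ in case C and $O(1+e^{k\operatorname{Re}v})$ in case L. Finally, $(\psi(v)-y)e^{\Psi(v)-yv}$ is the derivative of $e^{\Psi(v)-yv}$, which vanishes at the infinite ends of the contours. ∎

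LEMMA 2. *Let $s>0$, $0\le l,m<k$ and $w=v+2\pi im/k$ with $v$ real. Then*

$$e^{-\Psi(w)}\int e^{w(s+x)}A_l(s+x)\,\lambda(dx)\to\delta_{lm}\qquad\text{as }v\to\infty, \tag{2.6}$$

*the integral being absolutely convergent.*

PROOF. Let $\rho(\zeta)=1/\zeta$ in case C and $\rho(\zeta)=1/(e^\zeta-1)$ in case L. For $\operatorname{Re}\zeta>0$ we have $\rho(\zeta)=\int e^{-\zeta x}\lambda(dx)$. If $\Gamma_l$ is drawn with $c>v$, Fubini's theorem shows that the integral in (2.6) converges absolutely and equals

$$\frac1{2\pi i}\int_{\Gamma_l}e^{\Psi(\zeta)-s(\zeta-w)}\rho(\zeta-w)\,d\zeta .$$

Now move $c$ back to a fixed admissible value $c_0\le v-1$. A pole is crossed only if $l=m$, and it contributes $e^{\Psi(w)}$. On the new contour, $\zeta-w$ stays at distance at least $\min(1,\pi/k)$ from the poles of $\rho$. So $\rho(\zeta-w)$ is bounded there uniformly in $v$, and the remaining integral is $O(e^{sv})$.

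It therefore suffices that $\operatorname{Re}\Psi(w)/v\to\infty$. In case C this holds because $\psi(v)\to\infty$. In case L we have $\operatorname{Re}\Psi(w)\sim(p_k/k)e^{kv}$. ∎

## 3. The naive estimator

This section describes how a process of case L enters the estimation of the mode. The precise statement and its proof are left to section 5.

Let the observations be independent with distribution function $F$ and density $f$. Let $\hat x_a$ be the smallest $x$ for which $[x-a,x+a]$ contains the largest possible number of them. As $x$ increases, the count gains one when an observation enters on the right and loses one when an observation leaves on the left.

Suppose first that $f(x)=\frac12e^{-|x|}$ and that the sample size is Poisson with mean $n$. For $|x|\le a$, the gains and losses form independent Poisson processes with rates

$$\theta e^{-x}\quad\text{and}\quad\theta e^{x},\qquad \theta=\tfrac12ne^{-a}. \tag{3.1}$$

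On that range the count has exactly the increments of the tilted process for

$$\psi(v)=2\theta(\cosh v-1),\qquad b=\infty. \tag{3.2}$$

The same process arises for many other densities when the interval is so wide that only a few observations fall outside it. The relevant condition is that, for some $x_n$, $r_n>0$ and $\theta>0$, and for every real $z$,

$$n[1-F(x_n+a_n+r_nz)]\to\theta e^{-z},\qquad nF(x_n-a_n+r_nz)\to\theta e^{z}. \tag{3.3}$$

Any distribution which is symmetric about 0 and lies in the Gumbel domain of attraction satisfies (3.3), with $x_n=0$, whenever $n[1-F(a_n)]\to\theta$. The normal and logistic distributions are examples, and for the standard normal one may take $r_n=1/a_n$. In this situation the relevant counts remain bounded in probability, so their jumps cannot be replaced by a Gaussian approximation.

## 4. Distribution of $\hat z$

We return to the general process of section 2. A *level* will mean a positive real number in case C and a positive integer in case L. For a level $x$ and $t<b$, define

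$$h(t,x)=P\{W(z)-W(t)<x\ \text{ for all } t\le z<b\}.$$

Let $Q$ be the law of the untilted process $\xi$, and put

$$V_u=x-\xi_u,\qquad I_u=\int_0^uV_w\,dw,\qquad T=\inf\{u:V_u\le0\}.$$

On $\{T<\infty\}$ the overshoot $-V_T$ is one of $0,\dots,k-1$.

By (2.1), the law of $x-[W(r+\cdot)-W(r)]$ up to a time $u<b-r$ has density

$$\exp\Big\{-\int_0^u(r+w)\,d\xi_w-\int_0^u\psi(-r-w)\,dw\Big\}$$

with respect to the law of $V$. After integration by parts this martingale becomes

$$L_u=\exp\{(r+u)V_u-rx-I_u+\Psi(-r-u)-\Psi(-r)\}. \tag{4.1}$$

For $s>0$ let

$$q_j(x)=E_Q[e^{-sT-I_T};\ T<\infty,\ V_T=-j],\qquad 0\le j<k.$$

LEMMA 3. *For every $s>0$ and every level $x$,*

$$A_l(s+x)=\sum_{j=0}^{k-1}A_l(s-j)\,q_j(x),\qquad 0\le l<k, \tag{4.2}$$

$$\int_{-\infty}^b e^{(s+x)t+\Psi(-t)}h(t,x)\,dt=B(s+x)-\sum_{j=0}^{k-1}B(s-j)\,q_j(x). \tag{4.3}$$

PROOF. For (4.2) take $\Phi=A_l$, $S=0$ and $\beta=0$. For (4.3) assume at first that $b$ is regular, and take $\Phi=B$, $S(y)=e^{\Psi(-b)+by}$ and $\beta=\max(b,0)$. By Lemma 1 and Itô's formula,

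$$e^{-su-I_u}\Phi(s+V_u)+\int_0^ue^{-sw-I_w}S(s+V_w)\,dw,$$

stopped at $T$, is a local martingale. On a bounded time interval it is dominated by a multiple of $\sup e^{\beta V}$. This is integrable by Doob's inequality, because $\psi$ is finite near $-\beta$ when $\beta>0$. Hence the stopped process is a martingale.

For $u>\beta$, the contribution of the first term on $\{T>u\}$ is in absolute value at most a constant times

$$e^{-su}E_Q\exp\Big\{\beta V_u-\int_{u-\beta}^uV_w\,dw\Big\}=e^{-su}\exp\int_0^\beta\psi(-z)\,dz .$$

The equality holds because the exponent is $\int_{u-\beta}^u(w-u+\beta)\,dV_w$. Letting $u\to\infty$, we obtain

$$\Phi(s+x)=\sum_j\Phi(s-j)q_j(x)+\int_0^\infty E_Q[e^{-su-I_u}S(s+V_u);\,T\ge u]\,du .$$

This proves (4.2). Applying (4.1) with $r=t=b-u$ gives

$$e^{tx+\Psi(-t)}h(t,x)=E_Q[e^{bV_u-I_u+\Psi(-b)};\,T\ge u],$$

and (4.3) follows for regular $b$.

For general $b$, every $b'<b$ is regular. As $b'\uparrow b$, the corresponding functions $B$ converge and the corresponding probabilities $h$ decrease to those belonging to $b$. To dominate the integrand, fix $b_0<b$. On $(-\infty,b_0)$ use the function $h$ belonging to $b_0$, and on $[b_0,b)$ use $h\le1$. ∎

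By Lemma 2 the functions $x\mapsto A_l(s+x)$ are linearly independent on the set of levels. It follows from (4.2) that the matrix

$$\mathbf A(s)=[A_l(s-j)]_{0\le l,j<k}$$

has independent rows. Its determinant $D(s)$ is therefore not zero, and

$$q_j(x)=\sum_l(\mathbf A(s)^{-1})_{jl}\,A_l(s+x). \tag{4.4}$$

Let $D^-(s)$ be the minor obtained by deleting row $0$ and column $0$, with $D^-=1$ if $k=1$. Let

$$D^+(s)=\det\begin{pmatrix}B(s+1)&B(s)&\cdots&B(s-k+1)\\ A_0(s+1)&A_0(s)&\cdots&A_0(s-k+1)\\ \vdots&\vdots&&\vdots\\ A_{k-1}(s+1)&A_{k-1}(s)&\cdots&A_{k-1}(s-k+1)\end{pmatrix}.$$

We shall twice use the continuity theorem in the following form. If $G^{(n)}$ are measures on the line and $\int e^{sz}dG^{(n)}$ has a finite limit for every $s>0$, then $G^{(n)}$ converges vaguely to the unique measure having this limit as its transform. This is the theorem of [5], applied to the normalized measures $e^zdG^{(n)}$. The same holds with $e^{-sz}$.

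**The factor from the left.** Fix $r<b$. Let $\tau_x$ be the first time after $r$ at which $W-W(r)\ge x$, with $\tau_x=b$ if there is none. Define a measure on $(r,b)$ by

$$m_r(dt)=\int P\{\tau_x\in dt,\ W(\tau_x)-W(r)=x\}\,\lambda(dx). \tag{4.5}$$

In case C this is the expectation of the Stieltjes measure of the running maximum $\sup_{[r,t]}W$. In case L it is the expectation of the measure which counts the jumps of that running maximum.

By (4.1) and optional stopping, $e^{-\Psi(-t)}m_r(dt)$ is the restriction to $(r,b)$ of the measure

$$G^{(r)}(dt)=e^{-\Psi(-r)}\int e^{-rx}\,E_Q[e^{-I_T};\ r+T\in dt,\ V_T=0]\,\lambda(dx)$$

on the whole line. With $v=-r$, (4.4) and Lemma 2 give, as $r\to-\infty$,

$$\int e^{-st}G^{(r)}(dt)=e^{-\Psi(v)}\int e^{v(s+x)}q_0(x)\,\lambda(dx)\ \longrightarrow\ (\mathbf A(s)^{-1})_{00}=\frac{D^-(s)}{D(s)}. \tag{4.6}$$

In particular $m_r$ is locally finite, and $G^{(r)}$ converges vaguely to a measure $G_1$ with transform $D^-/D$.

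On a fixed compact subinterval of $(-\infty,b)$, the random measure whose expectation is $m_r$ decreases as $r$ decreases. Since $W(z)\to-\infty$ as $z\to-\infty$, it eventually coincides there with the measure formed in the same way from $\overline W$. Thus $m_r$ decreases locally to the expectation $m$ of the latter measure.

The measure $m$ has a density. In case L it is dominated by the intensity of the upward jumps. In case C it has no atoms, since $\overline W$ is continuous, and

$$m((t,t+\eta])=E\Big[\sup_{t\le z\le t+\eta}\ \inf_{z'\le t}\{W(z)-W(z')\}\Big]^+ .$$

By the comparison principle this is nonincreasing in $t$. The distribution function of $m$ is therefore continuous and midpoint concave, and hence concave and locally absolutely continuous. Writing $m(t)$ for the density in either case, we have

$$G_1(dt)=e^{-\Psi(-t)}m(t)\,dt\qquad\text{on }(-\infty,b). \tag{4.7}$$

**The factor from the right.** In case L put $\alpha(t)=h(t,1)$ and $G_2(dt)=e^{\Psi(-t)}\alpha(t)1_{\{t<b\}}dt$. Take $x=1$ in (4.3) and substitute (4.4). The right side becomes the Schur complement of $\mathbf A(s)$ in the matrix defining $D^+$, so

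$$\int e^{(s+1)t}\,G_2(dt)=\frac{D^+(s)}{D(s)}. \tag{4.8}$$

In case C we must differentiate at $x=0$. The probability $h(t,x)$ is nondecreasing in $t$, by the comparison principle and because less time remains. The strong Markov property at the first passage through level $x$ then gives

$$1-h(t,2x)\le[1-h(t,x)]^2 .$$

Hence $-\epsilon^{-1}\log[1-h(t,\epsilon)]$ decreases to a limit $\alpha(t)$ as $\epsilon\to0$ through the values $2^{-n}$.

For each $t_1<b$ we have $h(t_1,\epsilon)<1$ for small $\epsilon$. This follows from (4.1), because $Q\{\xi_u>0\}>0$ for every $u>0$. By monotonicity in $t$, the decreasing sequence is therefore eventually bounded on $(-\infty,t_1]$. Consequently, along $\epsilon=2^{-n}$,

$$\epsilon^{-1}h(t,\epsilon)\to\alpha(t)\qquad\text{boundedly on }(-\infty,t_1]. \tag{4.9}$$

By (4.2) and (4.3), the measures $\epsilon^{-1}e^{\epsilon t+\Psi(-t)}h(t,\epsilon)1_{\{t<b\}}dt$ have the transforms

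$$\frac1\epsilon\Big[B(s+\epsilon)-B(s)\frac{A(s+\epsilon)}{A(s)}\Big]\ \longrightarrow\ \frac{A(s)B'(s)-A'(s)B(s)}{A(s)}. \tag{4.10}$$

They therefore converge vaguely to a measure $G_2$ with the limiting transform. In view of (4.9), we have in both cases

$$G_2(dt)=e^{\Psi(-t)}\alpha(t)\,dt\qquad\text{on }(-\infty,b). \tag{4.11}$$

**Joining the factors.** Let $\hat z_r$ be the first location of the maximum over $[r,b)$, defined as in (2.2). Let $\varphi$ be continuous with compact support in $(r,b)$, and set $\varphi(r)=\varphi(b)=0$. We claim that

$$E\varphi(\hat z_r)=\int\varphi(t)\alpha(t)\,m_r(dt). \tag{4.12}$$

In case L, a point of $(r,b)$ equals $\hat z_r$ exactly when a new maximum is set there and is never exceeded. Sum over the level of this maximum and apply the strong Markov property at $\tau_x$ to obtain (4.12).

In case C let $M=\sup_{[r,b)}W-W(r)$. The strong Markov property at $\tau_x$ gives

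$$\int\varphi(t)\,\frac{h(t,\epsilon)}{\epsilon}\,m_r(dt)=\frac1\epsilon\int_0^\infty E[\varphi(\tau_x);\,\tau_{x+\epsilon}=b]\,dx=E\,\frac1\epsilon\int_{(M-\epsilon)^+}^M\varphi(\tau_x)\,dx .$$

If $M>0$, then $\tau_x\uparrow\hat z_r$ as $x\uparrow M$. If $M=0$, then the last integral and $\varphi(\hat z_r)$ both vanish. So the right side tends to $E\varphi(\hat z_r)$, and (4.9) yields (4.12).

Finally let $r\to-\infty$. Almost surely $\hat z_r=\hat z$ from some point on, so $\hat z$ has density $m(t)\alpha(t)$ on $(-\infty,b)$. The exponential factors in (4.7) and (4.11) cancel in the product. This establishes the following result.

THEOREM 1. *Let $\xi$ be a Lévy process with non-monotone paths, belonging to case C or case L, and let its exponent be finite on $(-b,\infty)$. There are unique measures $G_1,G_2$ on the line such that, for all $s>0$,*

$$\int e^{-sz}\,dG_1=\frac1{A(s)},\qquad \int e^{sz}\,dG_2=\frac{A(s)B'(s)-A'(s)B(s)}{A(s)}\qquad\text{in case C},$$

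$$\int e^{-sz}\,dG_1=\frac{D^-(s)}{D(s)},\qquad \int e^{(s+1)z}\,dG_2=\frac{D^+(s)}{D(s)}\qquad\text{in case L}.$$

*The denominators do not vanish. On $(-\infty,b)$ these measures have densities $g_1,g_2$, and the first location $\hat z$ of the maximum of the tilted process (2.1) satisfies*

$$P\{\hat z\in dz\}=g_1(z)\,g_2(z)\,dz,\qquad z<b. \tag{4.13}$$

*If $b=\infty$, then $g_1g_2$ is the probability density of $\hat z$. If $b<\infty$, any remaining mass lies at $b$.*

## 5. Miscellaneous remarks

We turn to uniqueness, to special cases of Theorem 1, and to the result promised in section 3.

**Uniqueness.** In case C the word "first" is unnecessary: with probability one, $W(z-)$ equals $\sup W$ for at most one $z<b$.

To see this, fix a rational $r<b$ and condition on $x=\overline W(r)-W(r)$, which is independent of the later increments. If there were maximizers on both sides of $r$, the running maximum of $W-W(r)$ after $r$ would reach $x$ before time $b$ and never exceed it. By quasi-left-continuity, $W-W(r)$ almost surely equals $x$ at the time when the running maximum reaches it. Since $h(t,0+)=0$ by (4.9), it then exceeds $x$ almost surely.

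**The Wiener process.** Take $\Psi(v)=\frac23v^3$ and $b=\infty$. The contour integrals and the Wronskian of the Airy functions ([11], sections 9.5 and 9.2) give

$$A(y)=2^{-1/3}\operatorname{Ai}(2^{-1/3}y),\qquad B(y)=2^{-1/3}\pi\operatorname{Bi}(2^{-1/3}y),\qquad AB'-A'B=\tfrac12 .$$

Thus $g_1(z)=g(-z)$ and $g_2(z)=\frac12g(z)$, which is (1.2).

Also $h(t,\epsilon)=1-u(t^2-\epsilon/2,t)$, so $\alpha(t)=\frac12u_x(t^2,t)$. Since $\Psi$ is odd, (4.7) and (4.11) give $m(t)=2\alpha(-t)$. The product $m\alpha$ is therefore (1.1).

**The counting process.** For the exponent (3.2) we have $k=1$ and $\Psi(v)=2\theta(\sinh v-v)$. The Schläfli–Sommerfeld integrals and the cross product of Bessel functions ([11], sections 10.9 and 10.5) give

$$A(y)=J_{y+2\theta}(2\theta),\qquad B(y)=-\pi Y_{y+2\theta}(2\theta),\qquad D^+=1/\theta .$$

By Theorem 1, $\hat z$ has the density

$$f_\theta(z)=\frac{e^{-z}}{\theta}\,g_\theta(z)\,g_\theta(-z),\qquad \int e^{sz}g_\theta(z)\,dz=\frac1{J_{s+2\theta}(2\theta)},\quad s>0. \tag{5.1}$$

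The asymmetric factor $e^{-z}$ reflects our choice of the first among tied maxima.

THEOREM 2. (a) *For samples of size $n$ from a density satisfying (3.3), the variable $(\hat x_{a_n}-x_n)/r_n$ converges in distribution to the law with density $f_\theta$.*

(b) *Let $f(x)=\frac12e^{-|x|}$, let $a>0$ be fixed, and let the sample size be Poisson with mean $n$, with $\hat x_a=0$ for an empty sample. Put $\theta=\frac12ne^{-a}$. Then the total variation distance between the law of $\hat x_a$ and the law with density $f_\theta$ is $O(e^{-\gamma n})$ for some $\gamma=\gamma(a)>0$.*

PROOF. Take independent Poisson processes on the line with intensities $\theta e^{-z}$ and $\theta e^z$. Let $N^+(z)$ be the number of points of the first above $z$, and $N^-(z)$ the number of points of the second below $z$. Apart from its values at downward jumps, $-N^+-N^-$ is the tilted process for (3.2). Hence the first minimizer of $N^++N^-$ has density $f_\theta$. By monotonicity of $N^+$ and $N^-$, all minimizers lie in $(-K,K)$ whenever

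$$\min\{N^+(-K),N^-(K)\}>N^+(0)+N^-(0). \tag{5.2}$$

The probability of (5.2) tends to one as $K\to\infty$.

(a) Let $N_n^+(z)$ and $N_n^-(z)$ be the numbers of observations above $x_n+a_n+r_nz$ and below $x_n-a_n+r_nz$. The normalized estimator is the first minimizer of $N_n^++N_n^-$.

For $|z|\le K$ these counts involve two tails of probability $O(1/n)$, which are disjoint for large $n$. By (3.3) and the Poisson limit of the multinomial distribution, their jump points in $[-K,K]$ and their values at $0,\pm K$ converge jointly in law to those of $N^+,N^-$. The limiting points are almost surely distinct and different from $\pm K$. At such configurations the first minimizer over $[-K,K]$ is a continuous function of the points, so it converges in law.

Criterion (5.2) applies to $N_n^\pm$ as well, and its probability converges to that for $N^\pm$. Letting $K\to\infty$ proves (a).

(b) By (3.1), the count in the moving interval and the process $-N^+-N^-$ have first maximizers over $[-a,a]$ with the same law. It suffices to show that each process has all its maximizers in $(-a,a)$, except with exponentially small probability.

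For each process, the mean at every point outside $(-a,a)$ is less than the mean at 0 by at least $\eta n$, for some $\eta=\eta(a)>0$. By Doob's inequality for the exponential martingale, a Poisson counting function of total mean $O(n)$ stays within $\eta n/5$ of its mean, except with probability $O(e^{-\gamma n})$ for some $\gamma>0$. This deals with the count on the whole line, and with $N^++N^-$ on $[-K,K]$ for $K=\max(a,1)$.

For this $K$, the variables on the left of (5.2) have mean $\theta e^K\ge e\theta$, while the right side has mean $2\theta$. So (5.2) also fails only with exponentially small probability. ∎

**Log-concavity.** The density $f_\theta$ is log-concave, by the argument that Balabdaoui and Wellner [1] used for (1.2). Indeed, $J_\zeta(2\theta)$ is a real entire function of $\zeta$ of order one. If it vanishes at $\zeta$, then $y_j=J_{\zeta+j}(2\theta)$ is a nonzero, rapidly decreasing solution of

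$$\theta(y_{j-1}+y_{j+1})-jy_j=\zeta y_j\quad(j\ge1),\qquad y_0=0.$$

Multiplying by $\bar y_j$ and summing shows that $\zeta$ is real. The function thus belongs to the Laguerre–Pólya class.

Schoenberg's theorem [15] states that the reciprocal of such a function, unless it is a pure exponential, is the two-sided Laplace transform of a Pólya frequency function on any interval where it is positive. Pólya frequency functions are log-concave. Hence $g_\theta$ is log-concave, and so is $f_\theta$.

**Two further examples.** For $\Psi(v)=\theta(\frac12v^2-v-e^{-v})$ and $b=\infty$, the process is $W(z)=\theta z-N(\theta e^z)$, where $N$ is a unit Poisson process. Expanding $\exp(-\theta e^{-v})$ in (2.3) gives

$$A(y)=\frac1{\sqrt{2\pi\theta}}\sum_{j=0}^\infty\frac{(-\theta)^j}{j!}\,e^{-(y+\theta+j)^2/(2\theta)} .$$

For the stable exponent $\psi(v)=v^{\kappa-1}-\mu v$ with $2<\kappa<3$, take $b=0$ and $\Psi(v)=v^\kappa/\kappa-\mu v$. Turning $\Gamma_*$ into the ray $\arg v=\pi/\kappa$ gives both functions at once:

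$$B(y)+i\pi A(y)=\sum_{j=0}^\infty\frac{(-y-\mu)^j}{j!}\,\kappa^{(j+1)/\kappa-1}\,\Gamma\Big(\frac{j+1}\kappa\Big)\,e^{i\pi(j+1)/\kappa}.$$

**Scope.** When $b=\infty$, the reversed process $W(-z)$ is, up to its values at jumps, the tilted process of $-\xi$. Theorem 1 therefore also covers processes without negative jumps, provided the exponent is finite everywhere. Under the same proviso it gives the last maximizer for integer-valued processes with bounded downward jumps.

The method depends on the overshoot taking only finitely many values. It gives no formula for non-lattice processes with jumps of both signs, or for lattice processes with unbounded jumps in both directions. Nor does it treat a Lévy process with a deterministic parabola subtracted, which is of the form (2.1) only in the Gaussian case.
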